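# A Square-Root Limit on Data-Driven Efficiency Guarantees in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical price of anarchy of Hoy, Nekipelov and Syrgkanis is the worst inefficiency consistent with a distribution of bids. Their revenue covering bound on it can be estimated from samples, but it may be loose. We ask how much of this looseness any statistical method can remove.

We answer the question for the single-item first-price auction in Bayes-Nash equilibrium, with independent values in $[0,1]$ and no regularity assumptions. Suppose the bid distribution implies a welfare loss of at most $\ell$. Then the smallest loss that can be certified from $T$ independent auctions is, in the worst case, $\tilde\Theta(\sqrt{\ell}+1/\sqrt T)$. As $T\to\infty$ and then $\ell\to0$, it is $(1+o(1))\sqrt{2\ell}$. The lower bound holds even on markets whose bids identify every value. The upper bound is attained by a polynomial-time statistic and does not depend on the number of bidders. In particular, $\tilde\Theta(1/\epsilon^2)$ auctions are necessary and sufficient to certify that an efficient market loses at most $\epsilon$.

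No such guarantee is possible once an advertiser faces a hidden random score and reserve. For every revenue covering parameter $\mu$ and every sample size, there is a fully efficient one-advertiser market on which no valid method improves appreciably on the bound $\mu/(1-e^{-\mu})$.

## 1 Introduction

An auctioneer who wants to know how much welfare her auction wastes sees bids but not values. Hoy et al. [2015] proposed that she compute the *empirical price of anarchy* (EPoA): the worst ratio of optimal to realized welfare among all equilibria that produce her distribution of bids. They bound it by $\mu/(1-e^{-\mu})$. The revenue covering parameter $\mu$ is observable, and under regularity conditions it can be estimated from $T$ auctions with $n$ bidders with error $\mathrm{poly}(n)/\sqrt T$.

This bound leaves room for improvement. In a first-price auction,
$$\mu=\frac{\max_i \mathbf E[\max_{j\ne i}b_j]}{\mathbf E[\max_j b_j]}\ge \frac12,$$
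so $\mu/(1-e^{-\mu})$ always exceeds $1.27$. Jin and Lu [2023] have since proved a bound of $1/(1-e^{-2})<1.16$ that uses no data at all. One would like to replace revenue covering with a statistic that approaches the EPoA itself, and that keeps a finite-sample guarantee valid for all value distributions.

In this paper we show that no such statistic exists, and we determine how close one can come. For every sample size, there is a market with welfare loss at most $\ell$ that cannot be distinguished from a market with loss nearly $\sqrt{2\ell}$, when $\ell$ is small. In both markets the exact bid distribution reveals the value behind every bid, so the obstacle is not a failure of identification.

We then show that this example is essentially the worst one. On every first-price market with loss $\ell$, a simple statistic certifies a loss of $\sqrt{2\ell}$ plus an error that vanishes uniformly. If logarithmic factors are allowed, the error decreases at the parametric rate, with no dependence on $n$.

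### 1.1 Methods

**Theoretical** The lower bound uses one strong bidder who usually bids almost nothing. Her value may be negligible, or she may be shading a high value. The two explanations differ only in the density of competing bids on a tiny interval, which a finite sample never visits.

Equilibrium limits how much welfare can be hidden in this way. A bidder whose value exceeds that of a rival with the same bid by $d$ must account for at least a $d$ share of the wins at that bid. She therefore places visible bids there, and loses with some of them. A hidden loss of first order in $d$ thus forces a visible loss of second order. We turn this into an inequality of Cheeger type, $\Delta^2/2\le \mathrm{Loss}\le\Delta$, where $\Delta$ depends only on the bid distribution.

**Econometrics** Our certificate estimates the allocation curves of the bidders and charges each observed auction the largest loss compatible with approximate best response. Its validity is easy to prove. Its accuracy is the difficult part, since individual values cannot be estimated at any uniform rate. We bound the effect of their errors on the loss directly, using only the shape constraints that equilibrium imposes.

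**Scope** Sections 2–5 assume a first-price auction without scores or reserves, exact equilibrium, independent values in $[0,1]$, and independent samples of complete bid profiles. Value distributions may be asymmetric and may have atoms and gaps. Strategies may be mixed. We do not claim that our logarithmic factors are optimal.

### 1.2 Contributions

- **A square-root lower bound.** No number of samples guarantees a certified loss below $(1-6\ell^{1/4})\sqrt{2\ell}$ on all markets whose bid distribution implies loss at most $\ell$ (Section 3).
- **Tightness, including the constant.** A polynomial-time certificate achieves $\sqrt{2\ell}+\tilde O(T^{-1/10})$. The same certificate achieves $\tilde O(\sqrt\ell+1/\sqrt T)$, which is optimal up to logarithms. Neither bound depends on $n$ (Sections 4 and 5).
- **Hidden scores.** With a hidden random score and reserve, the bound $\mu/(1-e^{-\mu})$ cannot be uniformly improved from samples, even on markets whose EPoA is exactly $1$ (Section 6).

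### 1.3 Related Work

Our starting point is Hoy et al. [2015] and its later version [Hoy et al., 2017], which treats the first-price auction explicitly. Both build on revenue covering [Hartline et al., 2014] and on smooth mechanisms [Syrgkanis and Tardos, 2013].

Jin and Lu [2023] determine the worst-case efficiency of the first-price auction, and Chen et al. [2026] give a short proof of their guarantee. We rely on the description of equilibria by monotone bid-to-value maps in Jin and Lu [2023]. They also show that only the values at the lowest winning bid are left undetermined by the bids. Our lower bound replaces this atom with a short interval, on which values are determined but cannot be learned. Markets with one strong and many weak bidders appear in Hartline et al. [2014] and Jin and Lu [2023].

Nonparametric value inversion goes back to Guerre et al. [2000]. Cherapanamjeri et al. [2022] give finite-sample estimators for asymmetric bidders. Their lower bounds also hide the difference between two instances among very low bids. There the target is the bid distribution in a region where almost nobody wins. Here both instances must be equilibria, and the hidden difference must change welfare.

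The sets of values that rationalize approximate best responses, from which we build our certificate, are adapted from Nekipelov et al. [2015]. That some functionals admit only one-sided confidence bounds is a classical observation [Donoho, 1988], and our question is one of tolerant testing in the sense of Parnas et al. [2006].

## 2 Preliminaries

One item is sold to $n\ge2$ bidders with independent values $v_i\in[0,1]$. A highest bidder wins and pays her bid. Ties are broken by a fixed, possibly randomized, rule that depends only on the bids. A *market* $M$ consists of value distributions and a mixed Bayes-Nash equilibrium, meaning that almost surely each bid is a best response for the bidder's value.

Let $w$ be the winner and $b_{(2)}$ the second-highest bid. The welfare loss is
$$\mathrm{Loss}(M)=\mathbf E\big[\max_i v_i-v_w\big].$$
The *empirical loss* $\mathrm{EL}(M)$ is the supremum of $\mathrm{Loss}(M')$ over markets $M'$ with the same bid distribution as $M$. It is the additive form of the EPoA. Since welfare is at least revenue, $\mathrm{EPoA}\le1+\mathrm{EL}/\mathrm{Rev}$.

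We write $a\vee b=\max(a,b)$ and $a^+=a\vee0$. All implicit constants are absolute.

### 2.1 First-price auction: equilibrium structure

Let $G_i$ be the distribution function of $b_i$, and let $G=\prod_iG_i$. The *allocation curve* of bidder $i$ is $x_i=\prod_{j\ne i}G_j$. We put $x_0=G$, the curve that an outsider would face. Let $[\underline b,\bar b]$ be the smallest closed interval that contains the winning bid almost surely.

The following facts are essentially those of Jin and Lu [2023, Section 2]. Appendix A proves them in the form we need.

**Lemma 1** (Equilibrium Structure). *In every market:*

*(a) Almost surely $b_w\le v_w$; the winner has the highest value whenever the highest bid is tied; and $x_i(b_i)=0$ whenever $b_i<\underline b$.*

*If $\underline b<\bar b$, then also:*

*(b) Each $G_i$ is continuous on $[\underline b,\bar b]$. For $0\le i\le n$, the function $1/x_i$ is convex and strictly decreasing on $(\underline b,\bar b]$.*

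*(c) With right derivatives, the maps $\varphi_i(b)=b+x_i(b)/x_i'(b)$ are nondecreasing on $(\underline b,\bar b)$ and satisfy $b<\varphi_0(b)\le\varphi_i(b)\le1$. Define $\varphi_i(\underline b)$ as a right limit. Almost surely, $v_i=\varphi_i(b_i)$ if $b_i>\underline b$, and $v_i\le\varphi_i(\underline b)$ otherwise.*

On $(\underline b,\bar b)$ define
$$h_i=G_i'/G_i,\qquad h=\sum_i h_i,\qquad s_i=h_i/h,\qquad \Phi=\max_{i\ge1}\varphi_i .$$
We call $s_i(b)$ the *share* of bidder $i$ at $b$, because $\Pr[w=i,\ b_w\in db]=s_i(b)\,dG(b)$. Since $\varphi_i-b=1/(h-h_i)$ and $\varphi_0-b=1/h$, the bidder with the largest share attains $\Phi$, and
$$s_i=\frac{\varphi_i-\varphi_0}{\varphi_i-b}\ \ge\ \varphi_i-\varphi_0. \tag{1}$$
Differentiation gives two more identities. For $\underline b\le b\le c\le\bar b$ and $0\le i\le n$,
$$(v-c)x_i(c)-(v-b)x_i(b)=\int_b^c(v-\varphi_i)\,dx_i, \tag{2}$$
and for each bidder $j$,
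$$\sum_{i\ne j}s_i\,dG=G_j\,dx_j\le dx_j. \tag{3}$$

### 2.2 Certificates from data

**Definition 2** (Certifiable Loss). *A certificate is a possibly randomized function $\hat L$ of $T$ independent bid profiles, defined for every number of bidders. It is sound if $\Pr[\hat L\ge\mathrm{Loss}(M)]\ge2/3$ in every market $M$.*

*The certifiable loss $\Lambda(\ell,T)$ is the infimum of all $z$ for which some sound certificate has $\Pr[\hat L\le z]\ge2/3$ in every market with $\mathrm{EL}(M)\le\ell$.*

An analyst who knew the bid distribution could certify $z=\ell$. Our main result describes what is possible with samples.

**Theorem 3** (Square-Root Law). *There are constants $c,C>0$ such that for all $\ell\in[0,1]$ and $T\ge2$,*
$$(1-6\ell^{1/4})\sqrt{2\ell}\ \le\ \Lambda(\ell,T)\ \le\ \sqrt{2\ell}+\frac{C\log^2T}{T^{1/10}}, \tag{4}$$
$$c\Big(\sqrt\ell+\frac1{\sqrt T}\Big)\ \le\ \Lambda(\ell,T)\ \le\ C\Big(\sqrt\ell\,\log^2T+\frac{\log^5T}{\sqrt T}\Big). \tag{5}$$
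*A single polynomial-time certificate attains both upper bounds. It is not told $\ell$, and it needs only $\mathrm{Loss}(M)\le\ell$.*

## 3 Lower Bounds from Indistinguishable Markets

We use the two-point method. Suppose that $\mathrm{EL}(M)\le\ell$, and that the laws of $T$ samples from $M$ and from $M'$ have total variation distance below $1/3$. A sound certificate is at least $\mathrm{Loss}(M')$ with probability at least $2/3$ under $M'$, hence with probability above $1/3$ under $M$. Therefore
$$\Lambda(\ell,T)\ge\mathrm{Loss}(M'). \tag{6}$$

### 3.1 Building markets from bid intensities

In this section we label the bid $b=1-e^{-y}$ by $y$.

**Lemma 4.** *Let $k_1,\dots,k_n\ge0$ be functions on $(0,Y]$, integrable away from $0$, such that each $k_{-i}=\sum_{j\ne i}k_j$ is nonincreasing and at least $1$. Let each bidder $i$ independently bid the highest point of a Poisson process of intensity $k_i$, or $0$ if there is no point. Give her value $0$ when she bids $0$, and value*
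$$\varphi_i(y)=1-e^{-y}\big(1-1/k_{-i}(y)\big)$$
*when she bids $y>0$. This defines a market.*

*Proof.* Values are independent and lie in $[0,1]$, and $\varphi_i$ is nondecreasing. With value $v$, the bid $y>0$ yields $(v-1+e^{-y})x_i(y)$, where $x_i(y)=\exp(-\int_y^Yk_{-i})$. The derivative of this utility is $x_ik_{-i}(v-\varphi_i)$. So $y$ is optimal in $(0,Y]$ for the value $\varphi_i(y)$.

Bids above $Y$ are worse than $Y$, and the bid $0$ yields at most the limit as $y\downarrow0$. The bid $0$ is optimal for the value $0$. ∎

### 3.2 Hiding a square root

**Proposition 5.** *Let $m\ge1$ be an integer, $r\ge1/m$, $Y>0$ and $0<\eta<\min(1,Y,1/r)$. Put $g=1-1/(1+r-1/m)$. There are markets $M,M'$ with $m+1$ bidders whose bid distributions are within total variation distance $\sqrt\eta$, such that*
$$\mathrm{Loss}(M)\le2\sqrt\eta+\tfrac12\,g\,rY^2e^{-Y},\qquad \mathrm{Loss}(M')\ge g\,(Y-\eta)\,e^{-(1+r)Y}.$$
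*In each market the bid distribution determines the value behind almost every bid. In particular, $\mathrm{EL}(M)=\mathrm{Loss}(M)$.*

*Proof.* Apply Lemma 4 to one strong bidder and $m$ weak bidders, with the following intensities.

| | $0<y\le\eta$ | $\eta<y\le Y$ |
|---|---|---|
| strong bidder, both markets | $1/y$ | $r$ |
| each weak bidder in $M$ | $\eta^{-1/2}/m$ | $1/m$ |
| each weak bidder in $M'$ | $1/m$ | $1/m$ |

The processes of $M$ are those of $M'$ together with extra points, whose expected number is at most $\sqrt\eta$. This bounds the total variation distance.

In both markets $\underline b=0$, the strong bidder almost surely bids above $0$, and the map $\varphi_i$ of a weak bidder tends to $0$ at $0$. By Lemma 1(c), bids determine values in every market with either of these bid distributions.

In both markets, the density with which some weak bidder wins at $y>\eta$ is $e^{-(1+r)(Y-y)}$. Her value is then $1-ge^{-y}$.

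In $M'$ the strong bidder always has value $1$. Hence
$$\mathrm{Loss}(M')\ge\int_\eta^Yge^{-y}e^{-(1+r)(Y-y)}dy\ge g(Y-\eta)e^{-(1+r)Y}.$$

In $M$, every bid $y\le\eta$ comes from a value of at most $\eta+\sqrt\eta\le2\sqrt\eta$. Losers with such bids cause loss at most $2\sqrt\eta$. The only other source of loss is a weak winner at $y>\eta$ who beats a bid of the strong bidder in $(\eta,y)$, where the strong bidder's value is $1$. Given the weak winner, this has probability $1-e^{-r(y-\eta)}\le ry$. Thus
$$\mathrm{Loss}(M)\le2\sqrt\eta+\int_0^Yge^{-Y}ry\,dy. \qquad∎$$

### 3.3 The lower bounds

*Proof of the lower bounds in Theorem 3.* For (4) we may assume $0<\ell\le6^{-4}$. In Proposition 5 take
$$r=Y=(2\ell)^{1/4}<1/5,\qquad m=\lceil r^{-2}\rceil.$$
Then $r(1-2r)\le g\le r$, so $\mathrm{EL}(M)\le2\sqrt\eta+e^{-Y}\ell$. Choose $\eta\le r^2$ small enough that this is at most $\ell$ and that $T\sqrt\eta<1/3$. By (6),
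$$\Lambda(\ell,T)\ge r^2(1-2r)(1-r)e^{-2r}\ge r^2(1-5r)\ge(1-6\ell^{1/4})\sqrt{2\ell}.$$
As $\Lambda$ is nondecreasing in $\ell$, this also gives $\Lambda(\ell,T)=\Omega(\sqrt\ell)$ on all of $[0,1]$.

It remains to show $\Lambda(0,T)=\Omega(1/\sqrt T)$. For $\epsilon\in[0,1]$, let $M_\epsilon$ be the two-bidder market of Lemma 4 with $Y=1$, $k_1=1+\epsilon$ and $k_2=1$.

In $M_0$ every positive bid has value $1$, so $\mathrm{Loss}(M_0)=0$. By Corollary 7 below, $\mathrm{EL}(M_0)=0$.

In $M_\epsilon$, positive bids of bidder 1 have value $1$, while a bid $y>0$ of bidder 2 has value $1-e^{-y}\epsilon/(1+\epsilon)$. Hence
$$\mathrm{Loss}(M_\epsilon)\ge\int_0^1\frac{\epsilon e^{-y}}{1+\epsilon}\cdot e^{-(1+\epsilon)}\big(e^{(1+\epsilon)y}-1\big)\cdot e^{-(1-y)}dy\ge\frac{\epsilon}{2e^3}.$$

The Kullback-Leibler divergence between Poisson processes of rates $1$ and $1+\epsilon$ on $(0,1]$ is $\epsilon-\ln(1+\epsilon)\le\epsilon^2/2$. By Pinsker's inequality, $T$ samples from $M_0$ and $M_\epsilon$ are within total variation distance $\epsilon\sqrt T/2$. Take $\epsilon=1/(2\sqrt T)$ in (6). ∎

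**Two bidders** Many bidders are needed above only for the constant $\sqrt2$. Taking $m=1$, $r=2$ and $Y=\sqrt\ell$ in Proposition 5 gives a lower bound of $\Omega(\sqrt\ell)$ with two bidders.

**Ratios** The square root also appears in the multiplicative EPoA. Take $Y=1$ and $m=\lceil r^{-2}\rceil$, with $r$ small and then $\eta$ small. Both markets have revenue bounded below by a constant. So the EPoA of $M$ is $1+O(r^2)$, while that of $M'$ is $1+\Omega(r)$.

## 4 A Square-Root Inequality for the Welfare Loss

Assume $\underline b<\bar b$. For $c\in[\underline b,\bar b)$ define
$$\Delta(c)=\mathbf E\Big[\big(\Phi(b_{(2)}\vee c)-\varphi_w(b_w)\big)^+\,\mathbf 1\{b_w>c\}\Big].$$
This quantity depends only on the bid distribution. It is a pessimistic estimate of the loss: it raises all losing bids to at least $c$, and gives each the highest value that any bidder could have at that bid.

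**Theorem 6** (Square-Root Inequality). *Let $\ell=\mathrm{Loss}(M)$. Then $\ell\le\Delta(\underline b)$, and $\Delta(c)\le\sqrt{2\ell}$ for every $c\in[\underline b,\bar b)$.*

*Proof.* There is no loss when $b_w=\underline b$. Indeed, ties are covered by Lemma 1(a). If $G(\underline b)>0$, a bidder who bids below $\underline b$ earns nothing but could win just above $\underline b$, so her value is at most $\underline b$. When $b_w>\underline b$, every loser has value at most $\Phi(b_{(2)}\vee\underline b)$. This proves $\ell\le\Delta(\underline b)$.

**A Poisson representation.** Fix $c$ and put $Y=-\ln G(c)\in(0,\infty]$. Label bids above $c$ by $t=\ln G(b)\in(-Y,0)$. Take a Poisson process of rate $1$ on this interval, and mark a point at $t$ with bidder $i$ with probability $s_i(t)$.

The probability that no point with mark $i$ lies above the bid $b$ is $\exp(-\int_b^{\bar b}h_i)=G_i(b)$, and different marks are independent. We may therefore identify $b_i$ with the highest point marked $i$, where having no such point means $b_i\le c$.

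For $r\le t$, including $r=-Y$ when $Y$ is finite, put
$$d(r,t)=\sum_is_i(t)\big(\Phi(r)-\varphi_i(t)\big)^+,\qquad s(t)=\max_is_i(t).$$
The maps $\varphi_i$ are nondecreasing and at least $\varphi_0$. So (1) gives
$$d(r',t)\le d(r,t)\le\Phi(r)-\varphi_0(r)\le s(r)\qquad(r'\le r\le t,\ r>-Y). \tag{7}$$

**A lower bound on the loss.** At each position, select a bidder with the largest share. Call a point *leading* if it carries the mark of the selected bidder. Leading points have intensity $s$. A leading point at $r$ shows that some bidder has value at least $\Phi(r)$.

The highest point has density $e^t$. Given this point and its mark, the highest leading point below it has density $s(r)\exp(-\int_r^ts)\ge s(r)e^{r-t}$. Hence
$$\ell\ \ge\iint_{-Y<r<t<0}e^r\,s(r)\,d(r,t)\,dr\,dt. \tag{8}$$

**An upper bound on $\Delta(c)$.** The two highest points $r<t$ have joint density $e^r$. Its total mass is $p=1-(1+Y)e^{-Y}$, read as $1$ if $Y=\infty$. When these points exist, $b_{(2)}\vee c$ lies at or below $r$. The configuration with exactly one point, at $t$, has density $e^{-Y}$. Thus $\Delta(c)\le I_1+I_2$, where
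$$I_1=e^{-Y}\int_{-Y}^0d(-Y,t)\,dt,\qquad I_2=\iint_{-Y<r<t<0}e^r\,d(r,t)\,dr\,dt,$$
and $I_1=0$ if $Y=\infty$.

By Cauchy-Schwarz, (7) and (8),
$$I_2^2\le p\iint e^rd(r,t)^2\,dr\,dt\le p\,\ell.$$
For $I_1$, let $f(t)=d(-Y,t)$. By (7), $s(r)\ge f(r)$ and $d(r,t)\ge f(t)$. So (8) gives
$$\ell\ge e^{-Y}\iint_{r<t}f(r)f(t)\,dr\,dt=\tfrac12e^{-Y}\Big(\int f\Big)^2,$$
that is, $I_1\le e^{-Y/2}\sqrt{2\ell}$.

Finally, $p\le2(1-e^{-Y/2})^2$. Both sides vanish at $Y=0$, and their derivatives satisfy $Ye^{-Y}\le2(e^{Y/2}-1)e^{-Y}$. Hence $I_2\le(1-e^{-Y/2})\sqrt{2\ell}$, and $I_1+I_2\le\sqrt{2\ell}$. ∎

**Corollary 7.** *Every market satisfies $\mathrm{EL}(M)\le\sqrt{2\,\mathrm{Loss}(M)}$.*

*Proof.* Markets with the same bid distribution share $\Delta(\underline b)$. If $\underline b=\bar b$, the first paragraph of the preceding proof shows that they all have zero loss. ∎

## 5 Statistical Properties of a Near-Optimal Certificate

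Corollary 7 compares markets with identical bid distributions. We now extend it to markets that are only statistically close.

### 5.1 The certificate

For curves $\mathbf y=(y_1,\dots,y_n)$ and a slack $\delta\ge0$, let
$$V_i^\delta(b;\mathbf y)=\big\{v\in[0,1]:\ (v-c)y_i(c)\le(v-b)y_i(b)+\delta\ \text{ for all }c\in[0,1]\big\}.$$
For a bid profile $\mathbf b$ with a unique highest bidder $w$, let
$$\mathrm{gap}_\delta(\mathbf b;\mathbf y)=\sup\big\{(v-v')^+:\ j\ne w,\ v\in V_j^\delta(b_j;\mathbf y),\ v'\in V_w^\delta(b_w;\mathbf y),\ v'\ge b_w\big\}.$$
The gap is $0$ if this set is empty or if the highest bid is tied.

Given samples $\mathbf b^1,\dots,\mathbf b^T$ and a failure probability $\alpha\in(0,1)$, put
$$\hat x_i(c)=\frac1T\sum_{t}\mathbf 1\Big\{\max_{j\ne i}b_j^t\le c\Big\},\qquad \epsilon=\sqrt{\frac8T\ln\frac{8(2T+1)^2}\alpha}.$$
Our certificate is
$$\hat L=\epsilon+\frac1T\sum_t\mathrm{gap}_{2\epsilon}(\mathbf b^t;\hat{\mathbf x}).$$
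Each set $V_i^{2\epsilon}(b;\hat{\mathbf x})$ is cut out of $[0,1]$ by at most $T+1$ linear inequalities. So $\hat L$ is computable in polynomial time.

**Theorem 8.** *Suppose $\epsilon\le1/16$, and let $\ell=\mathrm{Loss}(M)$. With probability at least $1-\alpha$,*
$$\ell\le\hat L\le\min\Big\{\sqrt{2\ell}+O\big(\epsilon^{1/5}\log\tfrac1\epsilon\big),\ \ O\big(\sqrt\ell\log^2\tfrac1\epsilon+\epsilon\log^4\tfrac1\epsilon\big)\Big\}.$$

Taking $\alpha=1/3$ gives the upper bounds in Theorem 3. For the finitely many $T$ with $\epsilon>1/16$, use the certificate $1$.

The main step is a statement about the true curves $\mathbf x$.

**Proposition 9.** *Let $0<\delta\le1/4$, $K=\lceil\log_2(1/\delta)\rceil$ and $\Gamma_\delta=\mathbf E[\mathrm{gap}_\delta(\mathbf b;\mathbf x)]$. Then*
$$\Gamma_\delta\le\sqrt{2\ell}+O(K\delta^{1/5})\qquad\text{and}\qquad\Gamma_\delta=O(K^2\sqrt\ell+K^4\delta).$$

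*Proof of Theorem 8.* Consider the sets $\{\mathbf b:\max_{j\ne i}b_j\le c\}$, indexed by $(i,c)$. Given $N$ profiles, designate one highest bidder in each. All indices $i$ that are never designated give the same function $\max_{j\ne i}b_j$ on these profiles. So the sets cut out at most $(N+1)^2$ subsets, whatever $n$ is.

Vapnik and Chervonenkis [1971] prove that, for a class with growth function $S$ and $T\ge2/\epsilon^2$, all empirical frequencies are within $\epsilon$ of their probabilities except with probability $4S(2T)e^{-T\epsilon^2/8}$. Hence $\sup_{i,c}|\hat x_i(c)-x_i(c)|\le\epsilon$ with probability at least $1-\alpha/2$. On this event,
$$V_i^0(b;\mathbf x)\subseteq V_i^{2\epsilon}(b;\hat{\mathbf x})\subseteq V_i^{4\epsilon}(b;\mathbf x).$$

Almost surely, a bidder with $v_i\ge b_i$ has $v_i\in V_i^0(b_i;\mathbf x)$. Her utility is nonnegative and at most $(v_i-b_i)x_i(b_i)$, and by bidding just above $c$ she can approach $(v_i-c)x_i(c)$. This applies to the winner and to every loser whose value exceeds the winner's. Ties cause no loss. Therefore, in each sampled auction,
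$$\max_iv_i^t-v_w^t\ \le\ \mathrm{gap}_{2\epsilon}(\mathbf b^t;\hat{\mathbf x})\ \le\ \mathrm{gap}_{4\epsilon}(\mathbf b^t;\mathbf x).$$

The two outer terms lie in $[0,1]$ and are i.i.d. over $t$, with means $\ell$ and $\Gamma_{4\epsilon}$. By Hoeffding's inequality, $\ell\le\hat L\le\Gamma_{4\epsilon}+2\epsilon$ except with a further probability $2e^{-2T\epsilon^2}\le\alpha/2$. Now apply Proposition 9. ∎

### 5.2 Bounding the expected gap

We turn to Proposition 9.

**The lowest winning bid** The event $b_w=\underline b$ has probability $G(\underline b)$. Suppose this is positive and the event occurs without a tie. Every loser then has $x_j(b_j)=0$, so every $v\in V_j^\delta(b_j;\mathbf x)$ satisfies $v\le\underline b+\delta/G(\underline b)$. The event thus contributes at most $\delta$ to $\Gamma_\delta$. This settles the case $\underline b=\bar b$, and from now on $\underline b<\bar b$.

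**Extreme values** For $b\in[\underline b,\bar b)$ define
$$\rho_j(b)=\max\Big\{v\in[0,1]:\int_b^{\bar b}(v-\varphi_j)^+dx_j\le\delta\Big\},$$
$$\lambda_i(b)=\min\Big\{v\ge b:\int_{\underline b}^{b}(\varphi_i-v)^+dx_i\le\delta\Big\}.$$
The function $\rho_j$ is nondecreasing. By (2) and the monotonicity of $\varphi_i$, the two integrals are the best gains from raising and from lowering the bid within $[\underline b,\bar b]$.

Hence every $v'\ge b$ in $V_i^\delta(b;\mathbf x)$ is at least $\lambda_i(b)$. Likewise, almost surely every $v\in V_j^\delta(b_j;\mathbf x)$ is at most $\rho_j(b_j\vee\underline b)$. To see this when $b_j<\underline b$, note that $x_j(b_j)=0$. So either $v<\underline b$ and the integral vanishes, or $v\in V_j^\delta(\underline b;\mathbf x)$.

For $a\in[\underline b,\bar b)$ put
$$R_a=\max_{j\ne w}\rho_j(b_j\vee a).$$
The next lemma handles this maximum without a factor of $n$.

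**Lemma 10** (One Loser at a Time). *If $G(a)>0$, then for every measurable $F\ge0$,*
$$\mathbf E\big[F(R_a,w,b_w)\mathbf 1\{b_w>a\}\big]\le\Big(2+\ln\frac1{G(a)}\Big)\sup_{j,\ a\le b'<\bar b}\ \sum_{i\ne j}\int_{b'}^{\bar b}F(\rho_j(b'),i,b)\,s_i(b)\,dG(b).$$

*Proof.* Fix two bidders with the largest values of $\rho_j(a)$. At least one of them loses. So either $R_a=\rho_j(a)$ for a loser $j$ among these two, or $R_a=\rho_j(b_j)$ for a loser with $b_j>a$. The first case contributes at most twice the supremum.

For the second case, let $a<b'<b$ and $i\ne j$. By independence,
$$\Pr[b_j\in db',\ w=i,\ b_w\in db]=\frac{dG_j(b')}{G_j(b)}\,s_i(b)\,dG(b)\le h_j(b')\,db'\;s_i(b)\,dG(b).$$
Sum over $j$ and use $\sum_j\int_a^{\bar b}h_j=\ln(1/G(a))$. ∎

From now on, let $a$ be the smallest bid with $G(a)\ge\delta$. The factor in Lemma 10 is then $O(K)$. Put
$$Q=\mathbf E\big[(R_a-v_w)^+\mathbf 1\{b_w>a\}\big].$$
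This is the gap that remains if the winner's value is known. We treat the uncertainty about winners and about losers separately. Both lemmas are proved in Appendix B.

**Lemma 11** (Winners). *For every $\theta\in(0,1]$, $\ \Gamma_\delta\le(1+\theta)Q+O(K^4\delta/\theta)$.*

**Lemma 12** (Losers). *We have $Q=O(K^2(\sqrt\ell+\delta))$ and $Q\le\sqrt{2\ell}+O(K\delta^{1/5})$.*

*Proof of Proposition 9.* Combine the two lemmas, with $\theta=\delta^{1/5}$ for the first bound and $\theta=1$ for the second. ∎

## 6 Sponsored Search with Hidden Scores

In the sponsored search model of Hoy et al. [2015], scores and reserves are random and are recorded in the data, but an advertiser does not see them when she bids. We show that Theorem 8 has no analogue there.

It suffices to consider one slot and one advertiser, who is always clicked when shown. She is shown if her bid is at least $Z$, the ratio of the reserve to her score. She pays $Z$ under generalized second-price (GSP) pricing, and her bid under first-price pricing. The analyst observes the bid and $Z$. In this section values lie in $[0,2]$.

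Following Hoy et al. [2015], let $\tau(z)$ be the lowest expected price per click among bids that are shown with probability at least $z$. The revenue covering parameter is $\int_0^1\tau(z)\,dz/\mathrm{Rev}$.

**Theorem 13.** *Fix $\mu>0$, $\epsilon>0$, a sample size $T$, and either pricing rule. There are two such one-advertiser markets $M,M'$, with revenue covering parameters within $\epsilon$ of $\mu$, such that:*

1. *the EPoA of $M$ is exactly $1$;*
2. *in $M'$, the ratio of optimal to equilibrium welfare is at least $\mu/(1-e^{-\mu})-\epsilon$;*
3. *the laws of $T$ samples from $M$ and $M'$ are within total variation distance $\epsilon$.*

Thus any upper confidence bound on the EPoA that is valid with probability $1-\alpha$ must, on the efficient market $M$, be at least $\mu/(1-e^{-\mu})-\epsilon$ with probability at least $1-\alpha-\epsilon$.

*Proof.* We use the curve that is extremal for value covering [Hartline et al., 2014; Hoy et al., 2015]. Put
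$$q=e^{-\mu},\qquad A=\int_q^1(1-q/z)\,dz=1-q-q\mu,\qquad p=\frac{A}{\mu(1-q)}.$$
Since $0<A\le(1-q)^2\le\mu(1-q)$, we have $p\in(0,1]$.

In every market below, the advertiser places a high bid, which always wins, with probability $p$. Otherwise she bids $0$. Let $\eta>0$ be small.

*GSP pricing.* The high bid is $1$, placed by value $1$. In $M'$, $Z$ is $0$ with probability $q$ and otherwise uniform on $[1-\eta,1]$. The bid $0$ is placed by value $1-\eta$, for which it is a best response, though not a truthful one.

In $M$, with probability $\eta$ we redraw $Z$ uniformly from $[0,1]$, and the bid $0$ is placed by value $0$.

*First-price pricing.* The high bid is $1-q$. In $M'$, $\Pr[Z\le b]=q/(1-b)$ on $[0,1-q]$. The value is always $1$, and every bid in this interval is optimal.

In $M$, let
$$\Pr[Z\le b]=\frac{(1-\eta)q}{1-b}+\eta\sqrt{\frac b{1-q}}.$$
The bid $0$ is placed by value $0$, and the high bid by value $2$. The high bid is optimal for value $2$, because the utility has derivative at least $(1-\eta)q-\eta>0$ on $(0,1-q)$.

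*Conclusion.* Under either rule, the bid $0$ is optimal in $M$ only for the value $0$, and the high bid always wins. So every equilibrium that generates the data of $M$ is efficient. Single observations from $M$ and $M'$ are within total variation distance $\eta$.

As $\eta\to0$, in all four markets $\tau(z)\to(1-q/z)^+$ boundedly and $\mathrm{Rev}\to p(1-q)=A/\mu$. So the revenue covering parameters tend to $\mu$. In $M'$, the optimal welfare tends to $1$, and the equilibrium welfare tends to
$$p+(1-p)q=q+A/\mu=(1-e^{-\mu})/\mu.$$
Take $\eta$ small enough, with $\eta\le\epsilon/T$. ∎

## References

- Chen, Z., Jin, Y., Lu, P., and Tang, Z. G. (2026). The price of anarchy for first-price auctions: A short proof of the $1-1/e^2$ lower bound. arXiv:2612.20236.
- Cherapanamjeri, Y., Daskalakis, C., Ilyas, A., and Zampetakis, M. (2022). Estimation of standard auction models. arXiv:2205.02060.
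- Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16(4):1390–1420.
- Guerre, E., Perrigne, I., and Vuong, Q. (2000). Optimal nonparametric estimation of first-price auctions. *Econometrica*, 68(3):525–574.
- Hartline, J., Hoy, D., and Taggart, S. (2014). Price of anarchy for auction revenue. In *ACM Conference on Economics and Computation*, pages 693–710.
- Hoy, D., Nekipelov, D., and Syrgkanis, V. (2015). Robust data-driven efficiency guarantees in auctions. Manuscript of July 9, 2015.
- Hoy, D., Nekipelov, D., and Syrgkanis, V. (2017). Efficiency guarantees from data. arXiv:1505.00437, revised version.
- Jin, Y. and Lu, P. (2023). First price auction is $1-1/e^2$ efficient. *Journal of the ACM*, 70(5):36:1–36:86.
- Nekipelov, D., Syrgkanis, V., and Tardos, É. (2015). Econometrics for learning agents. In *ACM Conference on Economics and Computation*.
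- Parnas, M., Ron, D., and Rubinfeld, R. (2006). Tolerant property testing and distance approximation. *Journal of Computer and System Sciences*, 72(6):1012–1042.
- Syrgkanis, V. and Tardos, É. (2013). Composable and efficient mechanisms. In *ACM Symposium on Theory of Computing*, pages 211–220.
- Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280.

## A Appendix for Equilibrium Structure

*Proof of Lemma 1.* Equilibrium utility is nonnegative, so $b_w\le v_w$ almost surely. By bidding just above $c$, a bidder with value $v$ approaches utility $(v-c)x_i(c)$, so her equilibrium utility is at least this. For the same reason, almost surely no bidder with $v_i>b_i$ loses a tie for the highest bid.

Almost surely $G_i(b_i)>0$. If $b_i<\underline b$, then $G(b_i)=0$, and hence $x_i(b_i)=0$.

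**No atoms above $\underline b$.** Fix $\underline b<c<c'<b$. A bidder who bids at least $c'$ wins with positive probability, so her value is at least $c'$. Her utility is then at least $u=(c'-c)G(c)>0$, and so her value exceeds her bid by at least $u$.

Suppose $G_i$ has an atom at $b$. No other bidder has an atom there, since otherwise someone with value above $b$ would lose a tie with positive probability. For $j\ne i$, the curve $x_j$ jumps at $b$. For small $\epsilon$, a bid of $j$ in $[b-\epsilon,b)$ is therefore worse than a bid just above $b$. So $x_i$ is constant on $[b-\epsilon,b]$, and $i$ gains by lowering her bid. This is a contradiction.

This gives the continuity in (b). It also shows that ties for the highest bid occur with positive probability only at $\underline b$, and only if $G(\underline b)>0$. In that case a tied loser has value at most $\underline b$. So does a loser who bids less, because her utility is zero and $x_j(\underline b)>0$. This completes (a).

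**Supports.** Taking limits of best responses gives the following.

$(*)$ If $b\in(\underline b,\bar b]$ is in the support of $G_j$, there is $v\in(b,1]$ such that $b$ maximizes $(v-c)x_j(c)$ over $c$.

In particular, $x_j$ is not constant on any left neighborhood of such a $b$. So the supports leave no gap in $(\underline b,\bar b]$, as the right endpoint of a gap would violate this. It follows also that every point of $(\underline b,\bar b]$ lies in at least two supports. Hence every $x_i$ is strictly increasing there.

**Convexity of $1/G$.** Suppose $1/G$ exceeds one of its chords somewhere. Subtract the chord, add a small positive multiple of $b^2$, and take an interior maximizer $b$. For some $\kappa\in\mathbb R$, some $\epsilon>0$ and all small $|y|$,
$$G(b)/G(b+y)\le1-\kappa y-\epsilon y^2. \tag{9}$$

Let $S$ be the set of the $m\ge2$ bidders whose supports contain $b$. By $(*)$, each $j\in S$ has a number $k_j>0$ with $x_j(b)/x_j(b+y)\ge1-k_jy$. Near $b$, the product $\prod_{j\in S}x_j$ is a constant multiple of $G^{m-1}$. With $\bar k=\sum_{j\in S}k_j/(m-1)$, we obtain
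$$\frac{G(b)}{G(b+y)}\ge\prod_{j\in S}(1-k_jy)^{1/(m-1)}=1-\bar ky+\Big(\bar k^2-\frac{\sum_{j\in S}k_j^2}{m-1}\Big)\frac{y^2}2+O(|y|^3).$$

Comparison with (9) shows that $\bar k=\kappa$ and that the coefficient of $y^2$ is negative. Hence $k_j>\kappa$ for some $j\in S$. For small $y<0$ this gives
$$\frac{G(b)}{G(b+y)}\ge\frac{x_j(b)}{x_j(b+y)}\ge1+k_j|y|,$$
contradicting (9).

**Convexity of $1/x_i$.** If convexity fails, there is an interval $[p,q]$ on whose interior $1/x_i$ lies strictly above its chord $l$. For $b\in(p,q)$ and $v>b$,
$$(v-b)x_i(b)<\frac{v-b}{l(b)}\le\max\{(v-p)x_i(p),\ (v-q)x_i(q)\},$$
because a ratio of affine functions with positive denominator is monotone. By $(*)$, $G_i$ is constant on $[p,q]$. Then $1/x_i=G_i/G$ is convex there, a contradiction. This proves (b).

**Values.** By (b), all $x_i$ and $G_i=G/x_i$ are locally Lipschitz above $\underline b$ and have right derivatives. This justifies (2), at the endpoint $\underline b$ by continuity.

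The number $\varphi_i(b)$ is the zero of the right tangent to $1/x_i$ at $b$. It is nondecreasing in $b$ because $1/x_i$ is positive, decreasing and convex. The inequalities $b<\varphi_0\le\varphi_i$ follow from $0<x_i'/x_i\le G'/G$.

Almost surely, a bid above $\underline b$ is an interior continuity point of $\varphi_i$, and then (2) and optimality give $v_i=\varphi_i(b_i)$. A bidder with $b_i\le\underline b$ and $v_i>\varphi_i(\underline b)$ would earn at most $(v_i-\underline b)x_i(\underline b)$. By (2), she would earn more slightly above $\underline b$.

Finally, $\Phi(b)$ is attained by a bidder $j$ with the largest share, so $G_j'(b)>0$. For almost every $b$ with $G_j'(b)>0$, the number $\varphi_j(b)$ is a value of bidder $j$ and is therefore at most $1$. By monotonicity, $\Phi\le1$ on all of $(\underline b,\bar b)$. ∎

## B Uniform bounds for winners and losers

We keep the notation of Section 5.2. We use repeatedly that $\int_0^1\min(1,\delta/y)\,dy=O(K\delta)$.

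### B.1 Winners

**Lemma 14.** *Fix a bidder $j$, a bid $b'\in[\underline b,\bar b)$ and a real number $v\le\rho_j(b')$. Then*
$$\sum_{i\ne j}\int_{b'}^{\bar b}\big(v-\lambda_i(b)\big)^+\,\mathbf 1\{\varphi_i(b)\ge v\}\,s_i(b)\,dG(b)=O(K^2\delta).$$

*Proof.* Define
$$c_i=\inf\{b>b':\varphi_i(b)\ge v\},\qquad c_*=\inf\{b>b':\varphi_0(b)\ge v-\delta\},$$
with the value $\bar b$ for an empty set. Consider $i\ne j$ and $b>c_i$ with a positive integrand. Write $\lambda=\lambda_i(b)$ and $g=v-\lambda\in(0,1]$.

**Bids above $c_*$.** The definition of $\lambda$ and (2) give
$$(\lambda-c_*)x_i(c_*)\le(\lambda-b)x_i(b)+\delta.$$
Multiply by $G_i(b)$, and use $\lambda\ge c_*$ and $G_i(c_*)\le G_i(b)\le1$. This yields $(\lambda-c_*)G(c_*)\le(\lambda-b)G(b)+\delta$. By (2) for the outsider,
$$(g-\delta)\big(G(b)-G(c_*)\big)\le\int_{c_*}^b(\varphi_0-\lambda)\,dG\le\delta.$$
This bound on $g$ does not involve $i$, and the shares sum to $1$. So these bids contribute $O(K\delta)$ in total.

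**Bids in $(c_i,c_*)$.** Write $c=c_i$. We claim that
$$g\,\big(G(b)-G(c)\big)\le4\delta. \tag{10}$$
Put
$$X_k=\frac{x_k(c)}{x_k(b)}\quad(k=i,j),\qquad \kappa=\frac{v-b}{v-c},\qquad \zeta=\frac{\delta}{g\,G(b)}.$$
Note that $v-c\ge g$ and $x_k(b)\ge G(b)$. We have three inequalities.

- Since $\varphi_i\ge v$ on $(c,b)$ and $\int_c^b(\varphi_i-\lambda)\,dx_i\le\delta$, we get $1-X_i\le\zeta$.
- Since $\int_c^b(\varphi_i-v)\,dx_i\le\delta$, identity (2) gives $X_i\le\kappa+\zeta$.
- Since $v\le\rho_j(b')$, we have $\int_c^b(v-\varphi_j)\,dx_j\le\delta$, and (2) gives $\kappa\le X_j+\zeta$.

Together they give $1-X_j\le3\zeta$. As $G_i$ is a factor of $x_j$,
$$\frac{G(c)}{G(b)}=X_i\,\frac{G_i(c)}{G_i(b)}\ge X_iX_j\ge1-4\zeta,$$
which is (10).

By (10), bidder $i$ contributes $O(K\delta S_i)$ on this range, where $S_i$ is the supremum of $s_i$ on $(c_i,c_*)$, or $0$ if that interval is empty. It remains to show that $\sum_{i\ne j}S_i\le2K$.

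**Summing the largest shares.** On $(b',c_*)$ we have $\delta<v-\varphi_0\le1$. Partition this range into the $K$ sets
$$J_k=\{b\in(b',c_*):\ 2^{k-1}\delta<v-\varphi_0(b)\le2^k\delta\},\qquad k=1,\dots,K.$$
Fix $k$. For each $i\ne j$ such that $J_k\cap(c_i,c_*)$ is nonempty, choose any point $z_i$ in it. Let $z$ be the largest chosen point.

We have $\varphi_i(z)\ge\varphi_i(z_i)\ge v>\varphi_0(z)>z\ge z_i$, and $v-\varphi_0(z)\ge\frac12(v-\varphi_0(z_i))$. So (1) gives
$$s_i(z)=\frac{\varphi_i(z)-\varphi_0(z)}{\varphi_i(z)-z}\ge\frac{\varphi_i(z_i)-\varphi_0(z)}{\varphi_i(z_i)-z}\ge\frac12\cdot\frac{\varphi_i(z_i)-\varphi_0(z_i)}{\varphi_i(z_i)-z_i}=\frac{s_i(z_i)}2.$$
The shares at $z$ sum to $1$, so $\sum_is_i(z_i)\le2$. Take suprema over the points $z_i$ and sum over $k$. ∎

**Lemma 11 (Restatement).** *For every $\theta\in(0,1]$, $\ \Gamma_\delta\le(1+\theta)Q+O(K^4\delta/\theta)$.*

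*Proof.* The event $b_w=\underline b$ contributes at most $\delta$, and $\Pr[\underline b<b_w\le a]\le\delta$. Hence
$$\Gamma_\delta\le2\delta+\mathbf E\big[(R_a-\lambda_w(b_w))^+\mathbf 1\{b_w>a\}\big].$$

Let $e_k=\delta(1+\theta)^k$ for $0\le k\le\lceil K/\theta\rceil$. The last of these numbers is at least $1$. Define
$$F(\rho,i,b)=\sum_k\big(\rho-e_k-\lambda_i(b)\big)^+\,\mathbf 1\{\varphi_i(b)\ge\rho-e_k\}.$$
Given $\rho\in[0,1]$, take the least $k$ with $\varphi_i(b)\ge\rho-e_k$. Then $e_k\le\delta+(1+\theta)(\rho-\varphi_i(b))^+$, and so
$$(\rho-\lambda_i(b))^+\le\delta+(1+\theta)(\rho-\varphi_i(b))^++F(\rho,i,b).$$

Substitute $(R_a,w,b_w)$ and take expectations on the event $b_w>a$. The middle term gives $(1+\theta)Q$. For the last term, apply Lemma 10, and then Lemma 14 with $v=\rho_j(b')-e_k$ for each $k$. The result is $O(K)\cdot O(K/\theta)\cdot O(K^2\delta)$. ∎

### B.2 Losers

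**Lemma 12 (Restatement).** *We have $Q=O(K^2(\sqrt\ell+\delta))$ and $Q\le\sqrt{2\ell}+O(K\delta^{1/5})$.*

*Proof.* By the definition of $\rho_j$ and the monotonicity of $\varphi_j$,
$$\rho_j(b)\le\Phi(c)+\frac\delta{x_j(c)-x_j(b)}\qquad(\underline b\le b<c<\bar b). \tag{11}$$

**The first bound.** By Lemma 10, it suffices to fix $j$ and $b'$, put $\rho=\rho_j(b')$, and show that
$$\sum_{i\ne j}\int_{b'}^{\bar b}(\rho-\varphi_i)^+s_i\,dG\le\delta+K\big(\delta+\sqrt{2\ell}\big).$$
For $0\le k\le K$, define $c_k\in[b',\bar b]$ by $x_j(c_k)=\min\{1,\ x_j(b')+2^k\delta\}$. Then $c_K=\bar b$.

By (3), the range $(b',c_0]$ contributes at most $\delta$. Now let $c_k<\bar b$. By (11), $\rho\le\Phi(c_k)+2^{-k}$. By (3), winners other than $j$ in $(c_k,c_{k+1}]$ have total probability at most $2^k\delta$. This range therefore contributes at most
$$\delta+\mathbf E\big[(\Phi(c_k)-v_w)^+\mathbf 1\{b_w>c_k\}\big]\le\delta+\Delta(c_k)\le\delta+\sqrt{2\ell},$$
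by Theorem 6. Sum over $k<K$.

**The second bound.** Put $\eta=\delta^{1/5}$ and $\xi=\eta^3$. Let $a'\ge a$ be the smallest bid with $G(a')\ge\eta$, and let $c=a'+2\eta$. We split $Q$ into three parts according to the winning bid.

*Winning bids in $(a,a']$.* These have probability at most $\eta$.

*Winning bids in $(a',c]$.* Here $(R_a-v_w)^+\le(R_{a'}-b_w)^+$. Apply Lemma 10 at $a'$. Let $c'=\min(c,\bar b)$. For $a'\le b'<c'$, (3) bounds the sum in that lemma by
$$\int_{b'}^{c'}(\rho_j(b')-b)^+dx_j\le\int_{b'}^{c'}(\rho_j(b')-\varphi_j)^+dx_j+\int_{b'}^{c'}(\varphi_j-b)\,dx_j\le\delta+2\eta,$$
since $(\varphi_j-b)\,dx_j=x_j\,db$. For larger $b'$ the sum vanishes. So this part contributes $O(K\eta)$.

*Winning bids above $c$.* We may assume $c<\bar b$. Extend $\Phi$ by the value $1$ on $[\bar b,\infty)$. On $(a',\bar b)$ we have $x_j'=x_j/(\varphi_j-b)\ge G\ge\eta$. Hence, for $b\in[a',\bar b)$,
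$$\rho_j(b)\le\Phi(b+\xi)+\frac\delta{\eta\xi}=\Phi(b+\xi)+\eta.$$
This follows from (11) if $b+\xi<\bar b$, and is trivial otherwise.

Write $B=b_{(2)}$. Applying the last bound at $B\vee(a'+\eta)$ gives
$$R_a\le\Phi(B\vee c)+\big(\Phi(B+\xi)-\Phi(B)\big)\mathbf 1\{B>a'+\eta\}+\eta. \tag{12}$$

Above $a'+\eta$, the density of $B$ is at most $\sum_jG_j'\le h$. By convexity of $1/G$,
$$h(b)\le-\Big(\frac1G\Big)'(b)\le\frac{1/G(a')-1/G(b)}{b-a'}\le\eta^{-2}.$$
Since $\Phi$ is nondecreasing with values in $[0,1]$, we have $\int(\Phi(b+\xi)-\Phi(b))\,db\le\xi$. The middle term of (12) thus has expectation at most $\xi\eta^{-2}=\eta$.

So this part contributes at most $\Delta(c)+2\eta$, which is at most $\sqrt{2\ell}+2\eta$ by Theorem 6. Adding the three parts completes the proof. ∎
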